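# The Cost of Symmetry in the Logic of Social Choice Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a formula must be to express a property in the logic of social choice functions of Troquard, van der Hoek and Wooldridge. A formula can *test* a property through validity, or *specify* it through satisfiability. For $n\ge2$ voters and $m\ge2$ outcomes we prove that, up to factors polynomial in $n$ and $m$, the shortest specification of anonymity has length $m!$ and its shortest test has length $\lceil m!/2^n\rceil$. The saving in the second bound is due entirely to the operators for true preferences. When $n\ge m$, we determine both lengths with the same precision for every consistent, non-trivial group of symmetries of voters and outcomes. All of these requirements, neutrality included, have shortest specifications of length $m!$. Strategy-proofness, in contrast, has length $\Theta(nm^2)$ in both senses.

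## 1 Introduction

Social choice theory judges a voting procedure by the axioms it satisfies. Two of the most basic are requirements of symmetry: *anonymity* asks that the voters be treated alike, and *neutrality* asks the same for the outcomes [14]. A formal language for voting procedures ought to be able to state them.

Troquard, van der Hoek and Wooldridge [16] proposed a modal logic as a language for verifying, comparing and designing social choice functions. They proved that it can characterise every such function, and hence every property of them. A formula has to be written down before it can be used, however, and their formulae for monotonicity and strategy-proofness enumerate all $(m!)^n$ profiles of $n$ voters over $m$ outcomes. The aim of this paper is to find out how far such enumerations can be avoided. For strategy-proofness they can be avoided altogether. For anonymity, a specification can do essentially no better than enumerate the $m!$ ballots.

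To see the difficulty, take two voters. A social choice function is then a square matrix of outcomes, and the modalities for strategic ability move along its rows and columns. Strategy-proofness compares entries in a common row or column, which suits these modalities. Anonymity compares the entry at $(r,r')$ with the entry at $(r',r)$. The first move from one towards the other erases a ballot, which must be remembered somehow. The formula can name that ballot, at the price of one conjunct per ballot. It can also store part of the ballot in the voters' *true* preferences, although anonymity has nothing to do with them. We show that these two devices are optimal.

The table summarises the results. The first row is exact up to constant factors, and the others up to factors polynomial in $n$ and $m$. In the last row, $\kappa$ is the least number of feasible outcomes of a non-constant function with the required symmetries.

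| Property | Voters | Shortest test | Shortest specification |
|---|---|---|---|
| Strategy-proofness | $n\ge2$ | $nm^2$ | $nm^2$ |
| Anonymity | $n\ge2$ | $\lceil m!/2^n\rceil$ | $m!$ |
| Anonymity and at least $k\ge2$ feasible outcomes | $n\ge2$ | $\lceil m!/(k!)^n\rceil$ | $m!$ |
| Neutrality | $n\ge m$ | polynomial | $m!$ |
| Any consistent, non-trivial group of symmetries | $n\ge m$ | $\lceil m!/(\kappa!)^n\rceil$ | $m!$ |

Ciná and Endriss [5] derived classical impossibility theorems in the fragment of the logic without true preferences. Alpay and Başaran [1] give a short formula for manipulation in a related language. We know of no earlier lower bound on the length of a voting axiom in these logics.

Lower bounds for other modal languages have been obtained with formula-size games [3, 6]. Uezato and Nakamura [17] prove exponential gaps between finite-variable logics and the calculus of relations, but in those languages a relation can be transposed at no cost. Andréka, Németi and Tuza [2] show that transposition is hard to *axiomatise* over cylindric algebras. Our lower bounds use the fooling-set method of communication complexity [11], which Göös and Suomela [9] applied in a similar spirit to local certificates of graph symmetry.

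Section 2 recalls the logic and defines tests and specifications. Section 3 proves upper and lower bounds for an arbitrary group of symmetries. Section 4 applies them to particular axioms, and Section 5 discusses the consequences. One proof is completed in the Appendix.

## 2 Background

The voters are $N=\{1,\dots,n\}$ and the outcomes are $K=\{1,\dots,m\}$. Throughout, $n,m\ge2$ and logarithms are binary. A *ballot* is a linear order on $K$, and $L$ is the set of ballots. A *profile*, or *state*, is an element of $L^N$. A *social choice function* (SCF) is a map $F:L^N\to K$. The outcomes in its range are *feasible*. A *property* is a set of SCFs.

**Definition 1 (Language and models [16]).** Formulae are given by
$$\varphi::=\top\mid p^i_{x>y}\mid x\mid\neg\varphi\mid\varphi\vee\varphi\mid\Diamond_C\varphi\mid\blacklozenge_i\varphi,$$
where $i\in N$, $x,y\in K$ and $C\subseteq N$. A *model* $(F,t)$ consists of an SCF $F$ and a profile $t$ of true preferences. At a state $v$:

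- $p^i_{x>y}$ holds iff $v_i$ ranks $x$ at least as high as $y$;
- $x$ holds iff $F(v)=x$;
- $\Diamond_C\varphi$ holds iff $\varphi$ holds at some state that agrees with $v$ outside $C$;
- $\blacklozenge_i\varphi$ holds iff $\varphi$ holds at some state $u$ such that $t_i$ ranks $F(u)$ at least as high as $F(v)$.

The other connectives and $\Box_C$ are the usual abbreviations, and $\Diamond_i$ stands for $\Diamond_{\{i\}}$. If $r$ lists the outcomes as $x_1,\dots,x_m$, then $\mathsf{ballot}_i(r)=\bigwedge_{j<m}p^i_{x_j>x_{j+1}}$ says that voter $i$ reports $r$. The formula
$$\rho^F=\bigwedge_{v\in L^N}\Diamond_N\Big(\bigwedge_{i\in N}\mathsf{ballot}_i(v_i)\wedge F(v)\Big)$$
holds exactly in the models whose SCF is $F$. We say that $\varphi$ is *valid for $F$* if $\rho^F\to\varphi$ is valid, and *satisfiable with $F$* if $\rho^F\wedge\varphi$ is satisfiable. Both notions quantify over true profiles as well as states.

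**Definition 2 (Tests and specifications).** A formula *tests* a property $P$ if it is valid for exactly the SCFs in $P$. It *specifies* $P$ if it is satisfiable with exactly the SCFs in $P$.

Tests are what the verification procedure of [16] uses. Specifications are what is needed for its proposal to design an SCF by finding a model of a formula.

**Remark 1.** The two notions differ. When $F$ is onto, the formula $\mathsf{STRPROOF}$ of [16] holds at every state other than the true profile. It tests strategy-proofness but does not specify it. The equivalence with the monotonicity formula $\mathsf{MON}$ stated there should thus be read as saying that they test the same property.

The *length* $|\varphi|$ is the number of nodes in the syntax tree of $\varphi$, with abbreviations expanded. We write $\mathrm{test}(P)$ and $\mathrm{spec}(P)$ for the least lengths of a test and of a specification of $P$. We write $\mu(\varphi)$ for the number of distinct subformulae that begin with a modality, so $\mu(\varphi)\le|\varphi|$. Finally, $X\approx Y$ means that each side is at most $(nm)^c$ times the other, for an absolute constant $c$.

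We use one standard fact from circuit complexity: the sum of $s$ integers of $s$ bits can be computed by circuits of bounded fan-in and depth $O(\log s)$ [18, Ch. 1]. Consequently, a linear equation in at most $s$ Boolean variables, with integer coefficients of at most $s$ bits, is expressed by a propositional formula of length $s^{O(1)}$. We denote that formula by the equation in square brackets, and freely substitute formulae for its variables.

## 3 The length of symmetry axioms

### 3.1 Symmetries

As in the work of Bubboloni and Gori [4], we describe a symmetry requirement by a group. A permutation $\sigma$ of $K$ acts on ballots by renaming outcomes. A pair $g=(\pi,\sigma)\in\mathrm{Sym}(N)\times\mathrm{Sym}(K)$ acts on profiles by $(gv)_{\pi(i)}=\sigma v_i$, and on outcomes by $gx=\sigma x$.

**Definition 3 (Symmetric SCF).** An SCF $F$ *respects* $g$ if $F(gv)=gF(v)$ for every $v$. For a subgroup $G\le\mathrm{Sym}(N)\times\mathrm{Sym}(K)$, it is *$G$-symmetric* if it respects every $g\in G$. The group is *consistent* if such an SCF exists. For $1\le k\le m$, the property $P(G,k)$ consists of the $G$-symmetric SCFs with at least $k$ feasible outcomes.

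Anonymity is symmetry under $\mathrm{Sym}(N)\times\{\mathrm{id}\}$, and neutrality is symmetry under $\{\mathrm{id}\}\times\mathrm{Sym}(K)$. Taking $k=1$ adds no condition, and taking $k=m$ adds citizen sovereignty.

**Remark 2.** The range of a $G$-symmetric $F$ is $G$-invariant. Let $R$ be any $G$-invariant set containing that range. Redefine $F$ at each unanimous profile $(r,\dots,r)$ to be the best member of $R$ according to $r$. The result is $G$-symmetric and has range exactly $R$. In particular, every consistent group admits a symmetric SCF that is onto.

For consistent $G$ we may therefore define $\kappa$ as the least number of feasible outcomes of a non-constant member of $P(G,k)$. We put
$$T=\left\lceil \frac{m!}{(\kappa!)^n}\right\rceil .$$

### 3.2 Moving ballots

For $i\ne j$, the formula
$$\mathsf{link}_\sigma(i,j)=\bigwedge_{x\ne y}\big(p^i_{x>y}\to p^j_{\sigma x>\sigma y}\big)$$
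says that $v_j=\sigma v_i$. Thus $\Diamond_j(\mathsf{link}_\sigma(i,j)\wedge\psi)$ says that $\psi$ holds after the assignment $v_j:=\sigma v_i$. If we give up one ballot, its position can be used to rearrange all the others. This is the spare-variable device of cylindric algebra [10].

**Lemma 1.** For each $g=(\pi,\sigma)$ there is a sequence of at most $5n$ assignments that turns every profile $v$ into one that agrees with $gv$ outside position $\pi(1)$.

*Proof.* For $j=2,\dots,n$, perform $v_1:=v_j$ and then $v_j:=\sigma v_1$. Every position $j\ge2$ now holds its original ballot renamed by $\sigma$. Regard position 1 as holding a blank.

Suppose the blank is at position $e$. The assignment $v_e:=v_j$ exchanges it with the ballot at $j$, if we then regard $j$ as blank. The assignments $v_e:=v_i$, $v_i:=v_j$, $v_j:=v_e$ exchange two ballots. Since $\pi$ is a product of at most $n-1$ transpositions, at most $3(n-1)$ further assignments move the content of each position $j$ to $\pi(j)$. ∎

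Nesting the corresponding diamonds, with the first assignment outermost, gives an operator $\mathsf{move}_g$ with $|\mathsf{move}_g\,\psi|=|\psi|+O(nm^2)$.

It remains to restore the lost ballot. A *selector* is a Boolean combination $\beta$ of atoms $p^1_{x>y}$ and of formulae $\Diamond_N\chi$ whose only atoms are outcomes. In a given model its truth depends only on $v_1$, so it selects a set of ballots. Let $\beta^g$ result from replacing each $p^1_{x>y}$ by $p^{\pi(1)}_{\sigma x>\sigma y}$. It holds at $u$ iff $\sigma^{-1}u_{\pi(1)}$ is selected. Define
$$\mathsf{check}(g,\beta)=\Box_N\bigwedge_{x\in K}\Big((\beta\wedge x)\to\mathsf{move}_g\,\Diamond_{\pi(1)}(\beta^g\wedge\sigma x)\Big).$$
Its length is $O(m|\beta|+nm^3)$.

**Lemma 2.** If $F$ respects $g$, then $\mathsf{check}(g,\beta)$ is valid for $F$. Conversely, if $\mathsf{check}(g,\beta)$ holds in a model $(F,t)$ in which $\beta$ selects just the ballot $r$, then $F(gv)=gF(v)$ whenever $v_1=r$.

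*Proof.* Start at a state $v$ whose first ballot is selected. After the assignments of Lemma 1, voter $\pi(1)$ can make $\beta^g$ true by reporting $\sigma v_1$, and this leads to $gv$. That proves the first claim. If only one ballot is selected, no other report makes $\beta^g$ true, which proves the second. ∎

### 3.3 True preferences

A test must hold under every true profile. We can therefore let a selector decode a ballot from the true preferences, so that one selector does the work of many.

**Theorem 1 (Upper bounds).** There is an absolute constant $c$ such that, for every consistent $G$ and $1\le k\le m$,
$$\mathrm{spec}(P(G,k))\le(nm)^c\,m!\qquad\text{and}\qquad\mathrm{test}(P(G,k))\le(nm)^c\,T.$$
The first bound is attained by a formula without $\blacklozenge$ that is also a test.

*Proof.* Choose a generating set $\Gamma$ of $G$ with $|\Gamma|\le\log(n!\,m!)$. This is possible because each new generator at least doubles the subgroup generated. The formula
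$$\mathsf{range}_k=\bigvee_{j=k}^m\Big[\sum_{x\in K}\Diamond_Nx=j\Big]$$
has polynomial length and says that at least $k$ outcomes are feasible. By Lemma 2,
$$\mathsf{range}_k\wedge\bigwedge_{g\in\Gamma}\bigwedge_{r\in L}\mathsf{check}(g,\mathsf{ballot}_1(r))$$
both specifies and tests $P(G,k)$. This gives the first bound.

For the second, we number linear orders in the factorial number system [12]. The *code* of an order on $y_1<\dots<y_\ell$ is the sum of $(l-1)!$ over the pairs $j<l$ for which $y_j$ is ranked above $y_l$. For each $l$, the number of such $j$ lies in $\{0,\dots,l-1\}$ and determines where $y_l$ is inserted among its predecessors. Hence the code is a bijection onto $\{0,\dots,\ell!-1\}$.

Define
$$\mathsf{pos}_j(x)=\Diamond_Nx\wedge\Big[\sum_{y\le x}\Diamond_Ny=j\Big],$$
$$\mathsf{pref}_i(j,l)=\bigvee_{x\ne y}\big(\mathsf{pos}_j(x)\wedge\mathsf{pos}_l(y)\wedge\Diamond_N(y\wedge\blacklozenge_ix)\big).$$
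The first says that $x$ is the $j$-th feasible outcome in numerical order. The second says that voter $i$ truly prefers the $j$-th feasible outcome to the $l$-th. For $0\le q<T$, let $\beta_q$ be the selector
$$\Big[\sum_{x<y}(y-1)!\;p^1_{x>y}\;=\;q(\kappa!)^n+\sum_{i\in N}(\kappa!)^{i-1}\sum_{j<l\le\kappa}(l-1)!\;\mathsf{pref}_i(j,l)\Big].$$
The equation has $O(nm^2)$ variables and coefficients of $O(nm\log m)$ bits, so $\beta_q$ has polynomial length. Its left side is the code of $v_1$.

Suppose that $F$ has at least $\kappa$ feasible outcomes. The inner sum on the right is then the code of $t_i$ restricted to the first $\kappa$ of them. As $t$ and $q$ vary, the right side takes every value from $0$ to $T(\kappa!)^n-1\ge m!-1$. So for each ballot $r$ there are $t$ and $q$ such that $\beta_q$ selects just $r$ in $(F,t)$.

Let $\mathsf{const}$ be the disjunction, possibly empty, of the formulae $\Box_Nx$ for which the constant function $x$ belongs to $P(G,k)$. Consider
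$$\mathsf{const}\vee\Big(\mathsf{range}_\kappa\wedge\bigwedge_{g\in\Gamma}\bigwedge_{q<T}\mathsf{check}(g,\beta_q)\Big).$$
By Lemma 2 and the definition of $\kappa$, this is valid for every member of $P(G,k)$. Conversely, suppose it is valid for $F$, and that $F$ is not a constant member of $P(G,k)$. Then the second disjunct is valid for $F$, so $F$ has at least $\kappa\ge k$ feasible outcomes. By the previous paragraph and Lemma 2, $F$ respects every generator. Hence $F\in P(G,k)$. ∎

### 3.4 Lower bounds

We now limit how much a formula can learn about the inside of a set of states from the outside. For $A\subseteq L^N$, let $F[A]F'$ be the SCF that agrees with $F$ on $A$ and with $F'$ elsewhere. A *$C$-cell* is a maximal set of states that agree outside $C$.

**Definition 4 (Trace).** The *trace* of $\varphi$ on $A$ in a model consists of the following bits.

- For each subformula $\Diamond_C\psi$ with $C\ne\emptyset$, and each $C$-cell $X$ that meets $A$: whether $\psi$ holds somewhere in $X\cap A$, and whether it holds somewhere in $X\setminus A$.
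- For each subformula $\blacklozenge_i\psi$ and each outcome $x$: whether $x\wedge\psi$ holds somewhere in $A$, and whether it holds somewhere outside $A$.

**Lemma 3 (Cut and paste).** Suppose that $\varphi$ has the same trace on $A$ in $(F,t)$ and $(F',t)$, and let $E=F[A]F'$. In $(E,t)$, every subformula of $\varphi$ has the same truth value as in $(F,t)$ at states in $A$, and as in $(F',t)$ at all other states.

*Proof.* We use induction on the subformula. Atoms, Boolean connectives and $\Diamond_\emptyset$ are immediate.

Consider $\Diamond_C\psi$ on a $C$-cell $X$. If $X$ misses $A$, the induction hypothesis shows that $(E,t)$ and $(F',t)$ agree about $\psi$ throughout $X$. If $X$ meets $A$, then $\psi$ holds somewhere in $X$ under $E$ iff it holds somewhere in $X\cap A$ under $F$ or somewhere in $X\setminus A$ under $F'$. As the traces are equal, $\Diamond_C\psi$ has the same value on $X$ in all three models.

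For $\blacklozenge_i\psi$, the same argument shows that the set of outcomes of the states satisfying $\psi$ is the same in all three models. The truth of $\blacklozenge_i\psi$ at $v$ depends only on that set, on $t_i$, and on the outcome at $v$. ∎

Call $A$ *$G$-free* if it contains no unanimous profile and the profiles $gv$, for $(g,v)\in G\times A$, are pairwise distinct. Call it a *$(b,\delta)$-set* if $|A|\ge\delta b^n$ and $A\subseteq B_1\times\dots\times B_n$ for some sets $B_i$ of at most $b$ ballots each.

Let $A$ be $G$-free. Let $R$ be a $G$-invariant set of $\ell$ outcomes, let $D\subseteq R$ have $d\ge2$ elements, and let $F_0$ be a $G$-symmetric SCF with values in $R$. For each $f:A\to D$, define $F_f$ by
$$F_f(gv)=g f(v)\quad(g\in G,\ v\in A),$$
and let it agree with $F_0$ elsewhere. Every $F_f$ is $G$-symmetric and has values in $R$.

A *hybrid* is a function $E=F_f[A]F_{f'}$ with $f\ne f'$. **A hybrid respects no element of $G$ other than the identity.** Indeed, choose $v\in A$ with $f(v)\ne f'(v)$. If $g$ is not the identity then $gv\notin A$, and so $E(gv)=gf'(v)\ne gf(v)=gE(v)$.

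**Lemma 4.** In this situation, suppose that $A$ is a $(b,\delta)$-set with $b\ge m$.

(a) If $\varphi$ is satisfiable with every $F_f$ and with no hybrid, then $\mu(\varphi)\ge\frac12\delta b\log d-\log\ell$.

(b) If $\varphi$ is valid for every $F_f$ and for no hybrid, then $\mu(\varphi)\ge\dfrac{\delta b\log d}{2(\ell!)^n}$.

*Proof.* Write $\mu=\mu(\varphi)$. For $C\ne\emptyset$, at most $b^{n-1}$ $C$-cells meet $A$. Also $m\le b^{n-1}$. A trace therefore has at most $2\mu b^{n-1}$ bits.

For an SCF with values in $R$, truth depends on $t$ only through the restrictions of the $t_i$ to $R$. Fix a set $\mathcal T$ of $(\ell!)^n$ true profiles that represents all these restrictions.

(a) For each $f$, choose $t_f\in\mathcal T$ such that $\varphi$ holds somewhere in $(F_f,t_f)$. Label $f$ with $t_f$ and the trace in that model. Suppose that $f\ne f'$ have the same label, and let $\varphi$ hold at $v$ in $(F_f,t_f)$. By Lemma 3, it holds at $v$ under $F_f[A]F_{f'}$ if $v\in A$, and under $F_{f'}[A]F_f$ if $v\notin A$. Both are hybrids, which is a contradiction.

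The $d^{|A|}$ labels are thus distinct, and
$$\delta b^n\log d\le n\log\ell!+2\mu b^{n-1}.$$
Since $\ell\le b$ and $n\le2b^{n-2}$, we have $n\log\ell!\le nb\log\ell\le2b^{n-1}\log\ell$. The bound follows.

(b) Label $f$ with the list of traces in $(F_f,t)$ for all $t\in\mathcal T$. If $f\ne f'$ had the same label, Lemma 3 would make $\varphi$ valid for $F_f[A]F_{f'}$. So the labels are distinct, and $\delta b^n\log d\le(\ell!)^n\cdot2\mu b^{n-1}$. ∎

Let $H$ be the projection of $G$ to $\mathrm{Sym}(K)$, and put $\gamma=|H|^{1/n}$.

**Theorem 2 (Lower bounds).** For every consistent, non-trivial $G$ and $1\le k\le m$,
$$\mathrm{spec}(P(G,k))\ge\frac{m!}{256\,n^3m\,\gamma}\qquad\text{and}\qquad\mathrm{test}(P(G,k))\ge\frac{T}{256\,n^3m\,\gamma}.$$

*Proof.* A random choice of ballots gives a $G$-free $(b,\frac12)$-set with $b=\lfloor m!/(16n^3\gamma)\rfloor$. We apply Lemma 4 to it with $d=\ell=\kappa$. The full argument is in the Appendix. ∎

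If $G$ permutes only voters then $\gamma=1$, and if $n\ge m$ then $\gamma\le(m!)^{1/m}\le m$. In these cases the two theorems match.

**Corollary 1.** Let $G$ be consistent and non-trivial. If $n\ge m$, or if $G$ permutes only voters, then for $1\le k\le m$,
$$\mathrm{spec}(P(G,k))\approx m!\qquad\text{and}\qquad\mathrm{test}(P(G,k))\approx\left\lceil\frac{m!}{(\kappa!)^n}\right\rceil.$$
Under the same assumptions, the shortest test without $\blacklozenge$ has length $\approx m!$.

*Proof.* Only the last lower bound remains. If $\varphi$ is a test without $\blacklozenge$, its truth does not depend on $t$, so $\Box_N\varphi$ is a specification. ∎

**Remark 3.** Lemma 4 counts distinct subformulae, so sharing repeated subformulae does not evade the lower bounds.

Auxiliary atoms do not evade the bounds for specifications either. Suppose the language has extra atoms, to which a model may assign arbitrary sets of states. Lemma 3 remains true if their valuations are pasted along with the SCFs. In Lemma 4(a), we choose a valuation together with $t_f$, and keep the labels as they are.

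## 4 Applications

### 4.1 Anonymity

For anonymity every set of outcomes is invariant, so Remark 2 gives $\kappa=\max(2,k)$. Corollary 1 yields the two rows for anonymity in the table, and hence a threshold in the size of the electorate.

**Corollary 2.** Along any sequence of pairs $(n,m)$, anonymity has tests of length polynomial in $n$ and $m$ iff $n\ge\log m!-O(\log m)$.

*Proof.* Such tests exist iff $m!/2^n\le(nm)^{O(1)}$. This always holds when $n\ge\log m!$. Otherwise $n<m^2$, and the condition becomes $m!/2^n\le m^{O(1)}$. ∎

**Example 1.** Take two voters. The shortest test of anonymity has length $\approx m!$. Anonymity together with citizen sovereignty has a test of polynomial length, but its shortest test without $\blacklozenge$ again has length $\approx m!$. The operators for true preferences thus give an exponential saving.

It is observed in [16] that the language cannot describe preferences over infeasible outcomes. This is why the saving disappears when few outcomes are feasible.

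For a fixed number of voters, we can determine the number of modal subformulae in a specification up to a constant factor. It is $\Theta(m!\log m)$.

**Proposition 1.** Suppose that $b=\lfloor m!/n\rfloor\ge m$. Every specification $\varphi$ of anonymity has $\mu(\varphi)\ge(b/2-1)\log m$, and some specification has $\mu(\varphi)\le n\,m!\lceil\log m\rceil+1$.

*Proof.* Take pairwise disjoint sets $B_1,\dots,B_n$ of $b$ ballots. Their product is a $(b,1)$-set, and it is free for the group of voter permutations. Apply Lemma 4(a) with $D=R=K$ and $F_0$ constant.

For the upper bound, let $\mathsf{bit}_l$, for $1\le l\le\lceil\log m\rceil$, be the disjunction of the outcomes $x$ such that the $l$-th binary digit of $x-1$ is 1. Put $\chi_{i,r,l}=\Diamond_i(\mathsf{ballot}_i(r)\wedge\mathsf{bit}_l)$. The formula
$$\Box_N\bigwedge_{j=2}^n\Big(\mathsf{link}_{\mathrm{id}}(1,j)\to\bigwedge_{r,l}(\chi_{1,r,l}\leftrightarrow\chi_{j,r,l})\Big)$$
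says that exchanging the ballots of voters $1$ and $j$ never changes the outcome. These transpositions generate $\mathrm{Sym}(N)$. ∎

The difficulty persists among SCFs that satisfy other familiar axioms. An SCF is *Paretian* if it never elects an outcome to which all voters prefer one same other outcome. It is *Condorcet-consistent* if it elects the outcome that beats every other by a strict majority, whenever there is one.

**Proposition 2.** Suppose that $m\ge3$ and $b=\lfloor(m-3)!/n\rfloor\ge m$. Let $\varphi$ be satisfiable with every anonymous, Paretian, Condorcet-consistent SCF. If $\mu(\varphi)<b/2-\log m$, then $\varphi$ is also satisfiable with a Paretian, Condorcet-consistent SCF that respects no non-trivial permutation of the voters.

*Proof.* Let the ballots in $B_i$ begin with $(1,2,3)$, $(2,3,1)$ or $(3,1,2)$, according as $i\equiv1$, $2$ or $0\pmod3$. Continue them with $b$ different orders of the remaining outcomes, using no such order for two voters. The product $A$ of the $B_i$ is a $(b,1)$-set that is free for voter permutations.

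Each beginning is used by at most $\lceil n/3\rceil\le n/2$ voters. So in a profile of $A$ there is no strict majority for 1 over 3, for 2 over 1, or for 3 over 2. Hence there is no Condorcet winner. Outcomes 1 and 2 are each ranked first by someone, so neither is Pareto dominated. These facts survive any permutation of the voters.

Let $F_0$ elect the Condorcet winner if there is one, and otherwise the least outcome that someone ranks first. Take $D=\{1,2\}$ and $R=K$. The Pareto and Condorcet conditions apply to each profile separately, so all the $F_f$ and all hybrids satisfy them. By Lemma 4(a), $\varphi$ is satisfiable with a hybrid. ∎

### 4.2 Neutrality

Neutral SCFs are onto, so $\kappa=m$ and $T=1$. Theorems 1 and 2 give the following.

**Corollary 3.** For all $n\ge2$, neutrality has a test of polynomial length, while every specification has length at least $(m!)^{1-1/n}/(256n^3m)$. For $n\ge m$, its shortest specification has length $\approx m!$.

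The same holds for anonymity and neutrality together, whenever they are consistent.

**Example 2.** Divide the candidates into parties of equal size $\ell\ge2$, and require neutrality only within each party. The invariant sets are the unions of parties. Electing voter 1's favourite member of a fixed party meets the requirement, so $\kappa=\ell$. For $n\ge m$, the shortest test has length $\approx\lceil m!/(\ell!)^n\rceil$ and the shortest specification has length $\approx m!$.

### 4.3 Monotonicity and strategy-proofness

An SCF is *strategy-proof* if $v_i$ ranks $F(v)$ at least as high as $F(u)$ whenever $u$ and $v$ differ only at $i$. On our domain this is equivalent to monotonicity in the sense of [16], by the theorem of Muller and Satterthwaite [13]. In [16], true preferences are used to simplify the formula for this property. In terms of length, they save at most a constant factor.

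**Proposition 3.** The shortest test and the shortest specification of strategy-proofness have length $\Theta(nm^2)$, with or without $\blacklozenge$.

*Proof.* The definition can be transcribed as
$$\Box_N\bigwedge_{i\in N}\bigwedge_{x\ne y}\big((x\wedge\Diamond_iy)\to p^i_{x>y}\big),$$
which is both a test and a specification.

For the lower bound, suppose that $\varphi$ contains neither $p^i_{x>y}$ nor $p^i_{y>x}$, for some $i$ and $x\ne y$. Let $\tau$ exchange $x$ and $y$ in the ballot of voter $i$ if they are adjacent there, and otherwise leave the profile unchanged. It is an involution, maps $C$-cells to $C$-cells, and preserves all other ballot atoms. By induction, $\varphi$ holds at $v$ in $(F\circ\tau,t)$ iff it holds at $\tau v$ in $(F,t)$.

Let $F$ be the dictatorship of $i$, which is strategy-proof. Under $F\circ\tau$, a ballot of $i$ beginning with $x,y$ elects $y$, and one beginning with $y,x$ elects $x$. So $F\circ\tau$ is manipulable, and $\varphi$ is neither a test nor a specification. At least $n\binom m2$ atoms are therefore needed. ∎

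## 5 Discussion and perspectives

The expressive completeness proved in [16] cannot be strengthened to give short formulae for the standard axioms of voting. Our bounds bear on each of the three uses proposed for the logic.

1. *Verifying a given SCF.* Strategy-proofness and neutrality have tests of polynomial length. Anonymity has them exactly when $n\ge\log m!-O(\log m)$.

2. *Comparing properties.* If $\psi$ is to represent $P$ as a premise, then $\psi\to\neg\rho^F$ must be valid exactly when $F\notin P$. This says that $\psi$ specifies $P$. So neutrality is cheap as a conclusion and exponentially expensive as a premise.

3. *Designing an SCF.* When $n\ge m$, every consistent, non-trivial symmetry requirement has shortest specifications of length $\approx m!$, even with auxiliary atoms.

These bounds concern the property being expressed, and a conjunction with further axioms may be cheaper. For $m\ge3$, anonymity, citizen sovereignty and strategy-proofness are jointly specified by $\neg\top$ [7, 15]. Proposition 2 shows that the Pareto and Condorcet conditions bring no such relief.

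The cost can be removed by extending the language. Add operators $\langle g\rangle$, with $\langle g\rangle\psi$ true at $v$ iff $\psi$ is true at $gv$. For voter permutations these are substitution operators of polyadic algebra [8]. Then $\Box_N\bigwedge_{g\in\Gamma}\bigwedge_x(x\to\langle g\rangle gx)$ specifies $G$-symmetry in polynomial length. Our results are a reason to take these operators as primitive.

One gap remains. When outcomes are permuted and $n$ is much smaller than $m$, Theorems 1 and 2 differ by the factor $\gamma$. For two voters we know only that the shortest specification of neutrality has length between $\sqrt{m!}$ and $m!$, up to polynomial factors.

## Appendix: Proof of Theorem 2

Write $M=m!$, $P=P(G,k)$ and $b=\lfloor M/(16n^3\gamma)\rfloor$. If $b<4m$, then $T\le M<64n^3m\gamma$. Both bounds then hold because every formula has length at least 1. So assume $b\ge4m$. Then $M\ge16n^3\ge128$, and hence $m\ge6$.

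**Claim.** There is a $G$-free $(b,\frac12)$-set.

Draw $nb$ ballots $r_{i,a}$, for $i\in N$ and $1\le a\le b$, uniformly and independently. Let $B_i=\{r_{i,1},\dots,r_{i,b}\}$ and $B=\bigcup_iB_i$. Put
$$\theta=\frac{nb}{M}\le\frac1{16n^2\gamma}.$$
For $\alpha\in\{1,\dots,b\}^N$, let $v^\alpha=(r_{i,\alpha_i})_{i\in N}$, and let $V$ be the set of its entries. Call $\alpha$ *good* if

(i) each $r_{i,\alpha_i}$ differs from all the other $nb-1$ draws, and

(ii) no $\sigma\in H\setminus\{\mathrm{id}\}$ satisfies $\sigma V\subseteq B$.

Fix $\alpha$ and write $v=v^\alpha$. If $\alpha$ is not good, one of the three events below occurs. In bounding them we use the fact that exactly one permutation of $K$ maps a given ballot to another given ballot. In particular, only the identity fixes a ballot.

*Event 1: condition (i) fails.* This has probability at most $n\cdot nb/M=n\theta\le1/32$.

*Event 2: the entries of $v$ are distinct, and $\sigma V=V$ for some $\sigma\ne\mathrm{id}$.* If $n=2$, the permutation that maps $v_1$ to $v_2$ must be an involution. That permutation is uniformly distributed, and its square fixes outcome 1 with probability $2/m\le1/3$.

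If $n\ge3$, then $\sigma v_1=v_j$ for some $j\ne1$. For each $j$, fix an index $i\notin\{1,j\}$. The permutation $\sigma$ is determined by $v_1$ and $v_j$, and we need $v_i=\sigma^{-1}v_l$ for some $l\ne i$. Since $v_i$ is independent of the other entries, the total probability is at most $n^2/M\le1/3$.

*Event 3: the entries of $v$ are distinct, $\sigma V\ne V$ for all $\sigma\ne\mathrm{id}$, and (ii) fails.* Condition on such a $v$. If $\sigma V\setminus V$ has $s$ elements, they all occur among the remaining draws with probability at most $(nb)^s/M^s=\theta^s$. At most $n^2$ permutations $\sigma\ne\mathrm{id}$ have $\sigma V\cap V\ne\emptyset$, and for these $s\ge1$. For the others $s=n$. So this event has probability at most
$$n^2\theta+|H|\theta^n\le\frac1{16}+(16n^2)^{-n}\le\frac18.$$

The three bounds sum to less than $1/2$. Hence for some choice of the ballots at least $b^n/2$ tuples are good. Fix that choice and let $A=\{v^\alpha:\alpha\text{ is good}\}$.

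Suppose that $\alpha$ is good and $gv^\alpha=v^{\alpha'}$, where $g=(\pi,\sigma)\in G$. Then $\sigma V\subseteq B$, so $\sigma=\mathrm{id}$ by (ii). It follows that $r_{i,\alpha_i}=r_{\pi(i),\alpha'_{\pi(i)}}$ for every $i$. By (i), $\pi=\mathrm{id}$ and $\alpha=\alpha'$. Thus $|A|\ge b^n/2$, and the profiles $gv$ for $(g,v)\in G\times A$ are pairwise distinct. By (i), no member of $A$ is unanimous. This proves the claim.

Now take a member of $P$ whose range $R$ has exactly $\kappa$ elements, and modify it on unanimous profiles as in Remark 2. Call the result $F_0$, and put $D=R$. Each $F_f$ agrees with $F_0$ on unanimous profiles, so it has range $R$ and belongs to $P$. No hybrid belongs to $P$, because $G$ is non-trivial.

We apply Lemma 4 with $\delta=\frac12$ and $d=\ell=\kappa\ge2$. Since $b\ge8$ and $b\ge M/(32n^3\gamma)$, it gives
$$\mathrm{spec}(P)\ge\Big(\frac b4-1\Big)\log\kappa\ge\frac b8\ge\frac M{256n^3\gamma}$$
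and
$$\mathrm{test}(P)\ge\frac b{4(\kappa!)^n}\ge\frac M{128n^3\gamma\,(\kappa!)^n}.$$
Finally, $\mathrm{test}(P)\ge1$ and $T\le2\max\{1,M/(\kappa!)^n\}$, so $\mathrm{test}(P)\ge T/(256n^3\gamma)$. Both bounds of the theorem follow. ∎
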